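# A Converse to the Gradient Bias Bound for Parallel Tempering in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A rapidly mixing Markov chain yields an almost unbiased estimate of the log-likelihood gradient of a restricted Boltzmann machine (RBM). We show that for parallel tempering (PT) this implication can be reversed. On every class of RBMs that is closed under shrinking the parameters, PT with sufficiently many uniformly spaced temperatures estimates the gradient in polynomial time if and only if it mixes in polynomial time. It suffices to control one directional derivative, and only from one side. We also bound the spectral gap of PT in terms of the bias of contrastive divergence. Neither result uses a decomposition into modes. As an application, PT mixes rapidly on every ferromagnetic RBM whose external fields are at least a fixed fraction $\alpha>0$ of the incident couplings, although Gibbs sampling can have exponentially many traps there. The degree of the polynomial is $O(1/\alpha)$, and this order is optimal.

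*Keywords:* restricted Boltzmann machines, parallel tempering, gradient bias, spectral gap, Ising model

## 1. Introduction

Training a restricted Boltzmann machine (RBM) requires expectations under the model distribution. These are usually estimated by a short Gibbs chain, as in contrastive divergence (CD, [1]), or by parallel tempering (PT, [2]). Fischer and Igel [3] bounded the spectral gap of PT for binary RBMs and deduced a bound on the bias of the gradient estimate.

That deduction looks wasteful. The gradient involves only the first and second moments of one replica, whereas the spectral gap concerns every function of all replicas. Can PT deliver good gradients long before it mixes? We show that it cannot, up to polynomial factors, if the gradients are also to be good for the scaled-down versions of the RBM.

Most lower bounds on the gap of PT start from a partition of the state space into parts on which the local chains mix well [4, 5]. They lose at least a power of the number of parts, and so does the improvement by Lee and Shen [6]. The recent bound of Rudzis [7] needs no partition. It gives polynomial rates when the second moment of $\beta(E-\min E)$ stays bounded as the model grows, where $E$ is the energy and $\beta$ the inverse temperature. Our criterion is both necessary and sufficient. Its closest conceptual precursor is the inequality of Vaikuntanathan and Jarzynski [8], which bounds the lag of a single annealing run by the dissipated work. Annealing has also been analyzed without global mixing assumptions in [9, 10]. These results concern a suitably initialized run, whereas we control every initial state.

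The criterion can be verified in cases that partitions cannot handle. Feng, Guo and Yang [11] proved rapid mixing of the Gibbs sampler for RBMs with nonnegative biases and positive weights bounded away from zero. We show that PT remains polynomial for negative biases, arbitrarily close to the point of spin symmetry. Specialized polynomial-time algorithms for these models are known [12, 13, 14]. What is new is that generic PT with Gibbs updates succeeds from every starting state.

Section 2 fixes notation and section 3 states the results. Section 4 develops the general tools, which are applied in section 5.

## 2. Background

### 2.1. Restricted Boltzmann machines

An RBM with $m$ visible and $n$ hidden units has state space $\Omega=\{0,1\}^d$, where $d=m+n$, and energy
$$E(v,h)=-\sum_{i,j}h_iw_{ij}v_j-\sum_jb_jv_j-\sum_ic_ih_i .$$
Let $\theta$ be the parameter vector and $\Delta=\|\theta\|_1$. Then $\max E-\min E\le\Delta$ and $\theta\cdot\nabla_\theta E=E$.

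Throughout, $N\ge\max\{1,\Delta\}$ is an integer and $\beta_t=t/N$. We call such an $N$ *admissible*. Let $\pi_t=\exp(-\beta_tE)/Z_t$ and $\bar E_t=\pi_t(E)$, and let $\|\cdot\|_t$ be the norm of $L^2(\pi_t)$. The letter $C$ denotes positive absolute constants.

### 2.2. Dirichlet forms and the spectral gap

If the transition matrix $R$ is reversible with respect to $\mu$, put
$$\mathcal E_R(f)=\tfrac12\sum_{x,y}\mu(x)R(x,y)(f(x)-f(y))^2,\qquad \operatorname{Gap}(R)=\min_{f\text{ nonconstant}}\frac{\mathcal E_R(f)}{\operatorname{Var}_\mu f}.$$
Suppose that $R$ is nonnegative definite and that $\mu_0$ has density at most $\Lambda$ with respect to $\mu$. The standard $L^2$ estimate gives
$$\|\mu_0R^k-\mu\|_{\rm TV}\le\sqrt\Lambda\,\exp(-k\operatorname{Gap}(R)).\tag{1}$$

### 2.3. Parallel tempering

Let $H_t$ and $V_t$ resample the hidden and the visible layer, respectively, under $\pi_t$. Both are orthogonal projections of $L^2(\pi_t)$. The local chain $T_t=(H_t+V_t)/2$ has Dirichlet form
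$$\Gamma_t(g)=\tfrac12\|g-H_tg\|_t^2+\tfrac12\|g-V_tg\|_t^2 .$$

For $1\le s\le N$, let $P_s=QTQ$ be the PT chain of [3, 5] on the levels $0,\dots,s$. Its stationary distribution is $\Pi_s=\pi_0\otimes\dots\otimes\pi_s$. Both $T$ and $Q$ hold with probability $1/2$. Otherwise:

- $T$ picks $t\in\{0,\dots,s\}$ uniformly and updates $x_t$ by $T_t$.
- $Q$ picks $t\in\{1,\dots,s\}$ uniformly and proposes the state $x^t$, in which $x_{t-1}$ and $x_t$ are exchanged. It accepts with probability $\min\{1,\Pi_s(x^t)/\Pi_s(x)\}$, which is at least $1/e$.

The matrix $P_s$ is reversible and nonnegative definite. We write $P=P_N$. Note that $P_s$ is exactly the PT chain for the RBM $\beta_s\theta$ with $s+1$ uniformly spaced inverse temperatures, and that $s$ is admissible for this RBM.

### 2.4. Gradient estimates and the energy deficit

For the RBM $\beta_s\theta$, the model term $\pi_s(\nabla_\theta E)$ of the gradient is estimated by $\sum_h\pi_s(h\mid v^{(k)})\nabla_\theta E(v^{(k)},h)$. In PT, $v^{(k)}$ is the visible state at level $s$ after $k$ steps of $P_s$. In CD, it results from $k$ alternating Gibbs steps $v\to h\to v$ under $\pi_s$.

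The inner product of $\theta$ with the bias of this estimate is $\mathbb E[(H_sE)(v^{(k)})]-\bar E_s$. We define the *energy deficit*
$$\varepsilon_s(k)=\max_{\text{initial states}}\Big(\bar E_s-\mathbb E\big[(H_sE)(v^{(k)})\big]\Big)$$
and write $\varepsilon^{\rm PT}_s$ or $\varepsilon_s^{\rm CD}$ according to the sampler. There is no absolute value in this definition, so overestimating the energy is not penalized. The deficit lies in $[0,\Delta]$ and is nonincreasing in $k$. It is at most $\Delta$ times the worst absolute bias of a gradient component.

## 3. Main Results

We compare two times:
$$\tau^*=\max_{1\le s\le N}\frac1{\operatorname{Gap}(P_s)},\qquad k^*=\min\Big\{k\ge1:\ \max_{1\le s\le N}\varepsilon_s^{\rm PT}(k)\le\frac1{22(N+1)}\Big\}.$$

**Theorem 1.** *For every RBM and every admissible $N$,*
$$\tau^*\le CN^2(N+\Delta^2k^*)\qquad\text{and}\qquad k^*\le CN(N+d)\,\tau^* .$$

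The second inequality is the direction used in [3]. The first is its converse.

**Corollary 1.** *Consider a class of RBMs that is closed under $\theta\mapsto\beta\theta$ for $\beta\in[0,1]$. The following are equivalent, where the polynomials are uniform over the class and over admissible $N$.*

*(a) $1/\operatorname{Gap}(P)\le\operatorname{poly}(d,N)$.*

*(b) For every $\varepsilon\in(0,1)$, after $\operatorname{poly}(d,N,1/\varepsilon)$ steps from any initial state, all components of the PT gradient estimate have absolute bias at most $\varepsilon$.*

If the deficit is measured for CD, much less accuracy is needed.

**Theorem 2.** *For every RBM, every admissible $N$ and every $k\ge1$,*
$$\operatorname{Gap}(P)\ge\frac{1}{C(N^3+kN\Delta^2)}\exp\Big(-\frac1N\sum_{t=1}^N\varepsilon_t^{\rm CD}(k)\Big).$$

The bound of [3] never exceeds $2^{-\max\{m,n\}}$. In Theorem 2 the layer sizes do not appear. It gives rapid mixing whenever polynomially many CD steps underestimate the energy by at most $O(\log N)$, on average over the temperatures.

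For $\alpha\in[0,1]$, let $\mathcal F_\alpha$ consist of the RBMs with
$$w_{ij}\ge0,\qquad b_j\ge-\frac{1-\alpha}2\sum_iw_{ij},\qquad c_i\ge-\frac{1-\alpha}2\sum_jw_{ij}.$$
In $\pm1$ variables, the field at each unit is then at least $\alpha$ times the sum of its couplings. The degrees and the sizes of the weights are unrestricted.

**Theorem 3.** *(a) For every $\alpha\in(0,1]$, every RBM in $\mathcal F_\alpha$ and every admissible $N$,*
$$\operatorname{Gap}(P)\ge(dN)^{-C/\alpha}.$$
*(b) For every $\alpha\in(0,1/64]$ there are arbitrarily large RBMs in $\mathcal F_\alpha$ such that, with $N=\lceil\Delta\rceil$,*
$$\operatorname{Gap}(P)\le(dN)^{-1/(96\alpha)}.$$

In particular, no polynomial bound holds on all of $\mathcal F_0$.

## 4. Bounding the Spectral Gap of PT

### 4.1. Definitions

For $f:\Omega^{s+1}\to\mathbb R$, let $G_t(f)$ be the Dirichlet form, under $\Pi_s$, of $T_t$ acting on coordinate $t$. Put
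$$S_t(f)=\tfrac12\sum_x\min\{\Pi_s(x),\Pi_s(x^t)\}\,(f(x)-f(x^t))^2,\qquad D_s(f)=\sum_{t=0}^sG_t(f)+\sum_{t=1}^sS_t(f).$$
Then $\mathcal E_T=\sum_tG_t/(2(s+1))$ and $\mathcal E_Q=\sum_tS_t/(2s)$. The holding probabilities give $\mathcal E_{P_s}\ge\mathcal E_T/4+\mathcal E_Q/2$. The triangle inequality over the three substeps gives $\mathcal E_{P_s}\le(2\sqrt{\mathcal E_Q}+\sqrt{\mathcal E_T})^2\le5(\mathcal E_Q+\mathcal E_T)$. Hence, for $s\ge1$,
$$\frac{D_s(f)}{8(s+1)}\le\mathcal E_{P_s}(f)\le\frac{5D_s(f)}{2s}.\tag{2}$$

For a sequence $\mathbf g=(g_0,\dots,g_s)$ of functions on $\Omega$, put
$$y_t=\|g_t\|_t,\quad \gamma_t=\Gamma_t(g_t)^{1/2},\quad \delta_t=\|g_t-g_{t-1}\|_{t-1},\quad \Phi(\mathbf g)=\sum_{t=0}^s\gamma_t^2+\sum_{t=1}^s\delta_t^2 .$$
Up to normalization and constant factors, $\Phi$ is the Dirichlet form of simulated tempering, in which a single replica moves through the levels.

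### 4.2. General results

The first lemma says that if $f$ has a small Dirichlet form, then running the chain hardly changes expectations under $f^2\mu$. This is the principle of local stationarity, see [15].

**Lemma 1.** *Let $R$ be reversible with respect to $\mu$, and let $\max\psi-\min\psi\le L$. For all $f$ and $k\ge1$,*
$$\mu(f^2\psi)\le\mu(f^2R^k\psi)+L\sqrt{2k\,\mathcal E_R(f)\,\mu(f^2)} .$$

*Proof.* For the stationary chain $(X_i)$, reversibility gives
$$\mu\big(f^2(\psi-R^k\psi)\big)=\tfrac12\mathbb E\big[(f(X_0)^2-f(X_k)^2)(\psi(X_0)-\psi(X_k))\big].$$
Factoring the difference of squares and applying Cauchy–Schwarz bounds this by $L\sqrt{2\mathcal E_{R^k}(f)\mu(f^2)}$. Finally $\mathcal E_{R^k}\le k\mathcal E_R$, since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. ∎

Next we reduce the problem to one replica. Zheng [16] proved a comparison in the opposite direction.

**Lemma 2.** *Suppose that $\operatorname{Var}_{\pi_s}(g_s)\le A\,\Phi(\mathbf g)$ for all $0\le s\le N$ and all $\mathbf g=(g_0,\dots,g_s)$. Then $\tau^*\le16e^2(N+1)^2A$.*

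*Proof.* Given $f$ on $\Omega^{s+1}$, draw $z$ from $\Pi_{s-1}$ (the empty tuple if $s=0$) and define
$$g_t(x)=\mathbb E_z\,f(z_0,\dots,z_{t-1},x,z_t,\dots,z_{s-1}).$$
Under $\Pi_s$, the coordinates other than $t$ have law $\mu_t(z)=\prod_{i<t}\pi_i(z_i)\prod_{i\ge t}\pi_{i+1}(z_i)$. Let $Z_{-1}$ be the partition function at inverse temperature $-1/N$. Because the spacing is uniform,
$$\sum_z\frac{\Pi_{s-1}(z)^2}{\mu_t(z)}=\prod_{i=t}^{s-1}\frac{Z_{i-1}Z_{i+1}}{Z_i^2}=\frac{Z_s/Z_{s-1}}{Z_t/Z_{t-1}}\le e .$$
The last step holds because each $Z_i/Z_{i-1}$ is an average of $\exp(-E/N)$ and $\Delta\le N$.

By Cauchy–Schwarz, $(\mathbb E_zu)^2\le e\,\mu_t(u^2)$ for every function $u$ and every $t$. This gives $\gamma_t^2\le e\,G_t(f)$ and
$$\delta_t^2\le e\sum_x\Pi_s(x)(f(x)-f(x^t))^2\le2e^2S_t(f).$$
Since $g_s=\mathbb E[f\mid x_s]$, we obtain
$$\operatorname{Var}_{\pi_s}\big(\mathbb E[f\mid x_s]\big)\le2e^2A\,D_s(f).\tag{3}$$

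Now let $f$ be a function on $\Omega^{s'+1}$. Orthogonality of martingale differences gives
$$\operatorname{Var}_{\Pi_{s'}}f=\sum_{s=0}^{s'}\mathbb E\,\operatorname{Var}_{x_s}\big(\mathbb E[f\mid x_s,\dots,x_{s'}]\big).$$
Apply (3) with $x_{s+1},\dots,x_{s'}$ fixed, and average over these coordinates. Each summand is then at most $2e^2AD_{s'}(f)$, and (2) completes the proof. ∎

To verify the hypothesis of Lemma 2, we subtract a common constant from all $g_t$ so that $\pi_0(g_0)=0$. It then suffices to show $y_s^2\le A\Phi(\mathbf g)$. The layers are independent under $\pi_0$, so $H_0g_0$ and $V_0g_0$ are orthogonal, and
$$y_0^2\le2\gamma_0^2.\tag{4}$$

Define $\kappa_t$ by $\pi_{t-1}=\pi_t\exp((E-\bar E_t)/N-\kappa_t)$. Both relative entropies between $\pi_t$ and $\pi_{t-1}$ are nonnegative, so $0\le\kappa_t\le(\bar E_{t-1}-\bar E_t)/N$. Together with the triangle inequality, this gives
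$$\pi_t\big(g_t^2\,e^{(E-\bar E_t)/N}\big)\le e^{\kappa_t}(y_{t-1}+\delta_t)^2,\qquad\sum_{t=1}^N\kappa_t\le1 .\tag{5}$$
Thus, apart from the increments $\delta_t$, the norms $y_t$ can grow substantially only if $g_t^2$ favors states of less than average energy.

**Lemma 3.** *Suppose that $K,\varepsilon_1,\dots,\varepsilon_N\ge0$ satisfy*
$$\pi_t\big(g^2(\bar E_t-E)\big)\le\varepsilon_t\|g\|_t^2+K\|g\|_t\,\Gamma_t(g)^{1/2}\tag{6}$$
*for all $g$ and $1\le t\le N$. Then $\tau^*\le Ce^{\bar\varepsilon}(N^3+NK^2)$, where $\bar\varepsilon=\frac1N\sum_t\varepsilon_t$.*

*Proof.* If $y_t>0$, apply Jensen's inequality in (5) under the probability measure $g_t^2\pi_t/y_t^2$. With (6), this yields
$$y_t\exp\Big(-\frac{\varepsilon_t}{2N}-\frac{K\gamma_t}{2Ny_t}\Big)\le e^{\kappa_t/2}(y_{t-1}+\delta_t).$$
Using $e^{-u}\ge1-u$, we get
$$y_t\le e^{(\kappa_t+\varepsilon_t/N)/2}(y_{t-1}+\delta_t)+\frac{K\gamma_t}{2N},$$
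which also holds if $y_t=0$. Iteration, (4) and Cauchy–Schwarz give
$$y_s^2\le e^{1+\bar\varepsilon}\Big(\sqrt2\gamma_0+\sum_{t=1}^s\delta_t+\frac K{2N}\sum_{t=1}^s\gamma_t\Big)^2\le e^{1+\bar\varepsilon}\Big(2+N+\frac{K^2}{4N}\Big)\Phi(\mathbf g).$$
Now apply Lemma 2. ∎

Upper bounds on the gap come from counting the replicas that lie in a set.

**Lemma 4.** *If $g$ is an indicator function with $\pi_0(g)<1/6\le\pi_N(g)$, then $\operatorname{Gap}(P)\le4\max_t\Gamma_t(g)$.*

*Proof.* Let $f(x)=\sum_tg(x_t)$. At the first level with $\pi_t(g)\ge1/6$ we have $\pi_t(g)\le e/6$, since $\pi_t\le e\,\pi_{t-1}$. Hence $\operatorname{Var}f\ge1/8$. Swaps preserve $f$, so $\mathcal E_P(f)=\mathcal E_T(f)\le\max_t\Gamma_t(g)/2$. ∎

## 5. Proof of the main results

Step 1 proves Theorem 1 by turning a sequence $\mathbf g$ into a test function for PT. Step 2 proves Theorem 2. Steps 3 to 5 establish (6) for ferromagnets by means of an auxiliary chain, which flips only those clusters that the Gibbs sampler can flip at polynomial cost. Step 6 gives the matching example.

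### 5.1. Step 1: Bounding the gap in terms of the PT bias

Fix $\mathbf g=(g_0,\dots,g_s)$ with $\pi_0(g_0)=0$. Write $U=\max_ty_t^2$, $\Phi=\Phi(\mathbf g)$ and $k=k^*$. For $1\le t\le s$, define on $\Omega^{t+1}$
$$f(x)=\Big(\sum_{i=0}^tg_i(x_i)^2\Big)^{1/2},\qquad\psi(x)=\bar E_t-(H_tE)(x_t).$$
The reverse triangle inequality for the Euclidean norm gives $G_i(f)\le\gamma_i^2$. With $u=g_i-g_{i-1}$, it also gives
$$(f(x)-f(x^i))^2\le u(x_{i-1})^2+u(x_i)^2 .$$
The weights in $S_i$ are invariant under $x\mapsto x^i$, so the two terms contribute equally and $S_i(f)\le\delta_i^2$. By (2), $\mathcal E_{P_t}(f)\le5\Phi/(2t)$. Moreover, $\Pi_t(f^2)\le(t+1)U$.

The function $\psi$ has mean zero and depends only on $x_t$. Hence $\Pi_t(f^2\psi)=\pi_t(g_t^2(\bar E_t-H_tE))$. By the definition of $k^*$, we have $P_t^k\psi\le1/(22(N+1))$ everywhere. Lemma 1 yields
$$\pi_t\big(g_t^2(\bar E_t-H_tE)\big)\le\frac U{22}+\Delta\sqrt{10k\Phi U}.$$
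Lemma 1, applied to one step of $H_t$ and the function $-E$, also gives $\pi_t(g_t^2(H_tE-E))\le2\Delta\gamma_ty_t$. Adding the two bounds,
$$\pi_t\big(g_t^2(\bar E_t-E)\big)\le r:=\frac U{22}+6\Delta\sqrt{k\Phi U}.$$

Bounding the exponential in (5) by its tangent at zero, we obtain $y_t^2\le e^{\kappa_t}(y_{t-1}+\delta_t)^2+r/N$. For nonnegative numbers, $(a+b)^2+c\le(\sqrt{a^2+c}+b)^2$. By induction,
$$y_t\le e^{(\kappa_1+\dots+\kappa_t)/2}\Big(\sqrt{y_0^2+tr/N}+\delta_1+\dots+\delta_t\Big).$$
With (4), this gives $\sqrt U\le\sqrt e\,\big(\sqrt r+\sqrt{(N+2)\Phi}\big)$. Since $2e/22<1/4$,
$$U\le2er+2e(N+2)\Phi\le\frac U4+\Big(\frac U4+144e^2\Delta^2k\Phi\Big)+2e(N+2)\Phi .$$
Thus $U\le(288e^2\Delta^2k+4e(N+2))\Phi$, and Lemma 2 proves the first inequality of Theorem 1.

For the second inequality, every state satisfies $\Pi_s(x)\ge\exp(-(N+1)(d+\Delta))$. By (1),
$$\|P_s^k(x,\cdot)-\Pi_s\|_{\rm TV}\le\exp\big((N+1)(d+\Delta)/2-k\operatorname{Gap}(P_s)\big).\tag{7}$$
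The deficit $\varepsilon_s^{\rm PT}(k)$ is at most $\Delta$ times the right-hand side, which completes the proof of Theorem 1.

In Corollary 1, (a) implies (b) by (7). Conversely, apply (b) to each RBM $\beta_s\theta$ with its chain $P_s$ and with $\varepsilon=1/(22N(N+1))$. Then $k^*$ is polynomially bounded, and Theorem 1 gives (a). ∎

### 5.2. Step 2: Bounding the gap in terms of the CD bias

The matrix $R=H_tV_tH_t$ is reversible, and $R^kE=(H_tV_t)^kH_tE$ is the expected CD estimate of the energy. Hence $R^k(\bar E_t-E)\le\varepsilon_t^{\rm CD}(k)$. With $a=\|g-H_tg\|_t$ and $b=\|g-V_tg\|_t$,
$$\mathcal E_R(g)=a^2+\|(I-V_t)H_tg\|_t^2\le a^2+(a+b)^2\le6\Gamma_t(g).$$
By Lemma 1, (6) holds with $\varepsilon_t=\varepsilon_t^{\rm CD}(k)$ and $K^2=12k\Delta^2$. Lemma 3 proves Theorem 2. ∎

### 5.3. Step 3: An auxiliary chain for ferromagnets

Take an RBM in $\mathcal F_\alpha$ and rewrite its units as spins $\sigma_a\in\{-1,1\}$. The couplings are $J_{ij}=w_{ij}/4$. Visible unit $j$ has field $\lambda_j=b_j/2+\sum_iw_{ij}/4$, and similarly for the hidden units. Thus $\lambda_a\ge\alpha\sum_{a'}J_{aa'}$ for every unit $a$.

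We build a multigraph on the units and one *ghost* vertex, whose spin is $+1$. Each positive coupling gives an *inner edge*. Each unit with $\lambda_a>0$ is joined to the ghost by $N$ parallel edges of coupling $\lambda_a/N$. From now on $e$ denotes an edge. We have
$$-E=\text{const}+2\sum_eJ_e\,\mathbf 1\{\text{the spins at the ends of }e\text{ agree}\},\qquad\sum_eJ_e\le\Delta\le N .$$
In particular, ghost edges have coupling at most $1$. The number $M$ of edges is at most $mn+dN$. If $M=0$, then (6) is trivial, so assume $M\ge1$.

Fix $t\ge1$ and put $\beta=\beta_t$,
$$p_e=1-\exp(-2\beta J_e),\qquad q_e=\frac{p_e}{2-p_e}=\tanh(\beta J_e).$$
We use the Edwards–Sokal measure $\rho$ [17]. To sample from it, draw $\sigma\sim\pi_t$ and then open each edge with agreeing ends independently with probability $p_e$. If $\omega$ is the set of open edges, a compatible pair $(\sigma,\omega)$ has weight proportional to $\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)$. The marginal of $\omega$ is
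$$\varphi(\omega)\propto2^{c(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e),$$
where $c(\omega)$ counts the connected components, or *clusters*.

The increasing function $Y(\omega)=\sum_{e\in\omega}2J_e/p_e$ satisfies
$$\mathbb E_\rho[Y\mid\sigma]-\varphi(Y)=\bar E_t-E(\sigma).\tag{8}$$
Since $2J_e/p_e\le1/\beta+2J_e$, we have $0\le Y\le L:=3MN$. Set
$$k=\big\lceil3M^2(d+1)^4\ln(2^{d+1}L)\big\rceil,\qquad\ell=1+\ln(2kdL).$$
A nonempty set $B$ of units is *light* if $\beta\sum_{a\in B}\lambda_a\le\ell$, and *heavy* otherwise. A cluster is *free* if it avoids the ghost and is light.

The auxiliary chain $R$ on pairs $(\sigma,\omega)$ moves as follows.

1. Pick an edge $e$ uniformly.
2. If its ends lie in different clusters of $\omega\setminus e$ and at least one of these is free, let $B$ be the first free one, according to a fixed order of the two ends. Otherwise let $B=\emptyset$.
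3. Resample the state of $e$ and the common spin of $B$ from $\rho$, conditionally on everything else.

Since $B$ depends only on $e$ and $\omega\setminus e$, the update at each edge is reversible with respect to $\rho$. It opens $e$ with probability $q_e$ if $B\ne\emptyset$, and with probability at most $p_e$ in every case.

### 5.4. Step 4: Bounding the deficit of the auxiliary chain

We claim that, for every $\sigma$,
$$\mathbb E_\rho[R^kY\mid\sigma]\le\varphi(Y)+1.\tag{9}$$

Let $(\omega_i')$ be the heat-bath chain of $\varphi$. It picks a uniform edge $e$ and opens it with probability $p_e$ if its ends are connected in $\omega'\setminus e$, and with probability $q_e$ otherwise. This chain is monotone, reversible and nonnegative definite. By the argument of Guo and Jerrum [13], its gap is at least $1/(3M^2(d+1)^4)$. Appendix A proves this for arbitrary edge weights.

Start $\omega_0'$ by opening every edge independently with probability $p_e$. The initial density with respect to $\varphi$ is proportional to $2^{-c(\omega)}$, so it is increasing and at most $2^d$. By (1) and the choice of $k$,
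$$\mathbb E\,Y(\omega_k')\le\varphi(Y)+\tfrac12.\tag{10}$$

A reversible monotone chain keeps an increasing density increasing, as in [18]. So at all times, each edge $e'$ is open with probability at least $q_{e'}$, conditionally on all other edges.

Fix a time $i$ and an edge $e$, and condition on the inner edges of $\omega'_i$. A cluster of $\omega_i'\setminus e$ that avoids the ghost is one of the at most $d$ components formed by the inner edges of $\omega'_i\setminus e$. If such a component is heavy, its ghost edges other than $e$ satisfy $\sum\beta J_{e'}>\ell-1$. Since $1-\tanh u\le\exp(-u)$,
$$\mathbb P\big(\omega_i'\setminus e\text{ has a heavy cluster avoiding the ghost}\big)\le d\exp(1-\ell).\tag{11}$$

Now start $R$ from $\sigma$ and $\omega_0\sim\rho(\cdot\mid\sigma)$, coupled so that $\omega_0\subseteq\omega_0'$. Use the same edges and the same uniform random numbers in both chains.

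The inclusion can first fail only when $R$ has the larger probability of opening the chosen edge $e$. In that case the ends of $e$ lie in different clusters of $\omega'\setminus e$, hence also of $\omega\setminus e$, and neither of their clusters in $\omega\setminus e$ is free. The two larger clusters in $\omega'\setminus e$ are then not free either. At most one of them contains the ghost, so the event in (11) occurs.

Therefore $\mathbb P(\omega_k\not\subseteq\omega'_k)\le kd\exp(1-\ell)=1/(2L)$. As $Y$ is increasing and lies in $[0,L]$, this and (10) prove (9).

### 5.5. Step 5: Comparing the auxiliary chain with Gibbs sampling

Let $g$ be a function of $\sigma$, and let $\sigma^B$ denote $\sigma$ with the spins in $B$ flipped. When an update at $e$ changes $\sigma$, the ends of $e$ disagree in exactly one of the two states. In that state $e$ is closed, so $B$ is a cluster. By reversibility,
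$$\mathcal E_R(g)\le\sum_{B\text{ light}}\chi(B)\sum_\sigma\pi_t(\sigma)\big(g(\sigma)-g(\sigma^B)\big)^2,\tag{12}$$
where $\chi(B)$ is the probability that independent $p_e$-percolation inside $B$ connects $B$.

Consider independent $p_e$-percolation on all inner edges. If $B$ is light, the inner edges leaving $B$ satisfy $\sum\beta J_e\le\ell/\alpha$. So $B$ is a component with probability at least $\chi(B)\exp(-2\ell/\alpha)$. There are at most $d$ components, and hence
$$\sum_{B\text{ light}}\chi(B)\le d\exp(2\ell/\alpha).$$

Flipping any subset of a light set changes $\beta E$ by at most $2\ell(1+1/\alpha)\le4\ell/\alpha$. Flip the units of $B$ one at a time and apply Cauchy–Schwarz. The inner sum in (12) is then at most
$$d\exp(4\ell/\alpha)\sum_{a\in B}\sum_\sigma\min\{\pi_t(\sigma),\pi_t(\sigma^a)\}\big(g(\sigma)-g(\sigma^a)\big)^2 .$$
For each $a$, the sum over $\sigma$ is at most four times the expected variance of $g$ given all spins except $\sigma_a$. Conditioning only on the layer opposite to $a$ cannot decrease this expected variance, so it is at most $2\Gamma_t(g)$. Altogether,
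$$\mathcal E_R(g)\le8d^3\exp(6\ell/\alpha)\,\Gamma_t(g).$$

Apply Lemma 1 with $\mu=\rho$, $f=g$ and $\psi=Y-\varphi(Y)$. By (8) and (9), inequality (6) holds with
$$\varepsilon_t=1,\qquad K^2=16kL^2d^3\exp(6\ell/\alpha).$$
The numbers $k$, $L$ and $\exp(\ell)$ do not depend on $t$ and are at most $(dN)^C$. Lemma 3 proves Theorem 3(a). ∎

### 5.6. Step 6: Optimality of the exponent

Let $m=n$ and $J=\ln n/(8\alpha)$. Put $w_{ii}=4J$ and $b_i=c_i=-2(1-\alpha)J$, and let all other weights vanish. This RBM lies in $\mathcal F_\alpha$ and has $\Delta\le n\ln n/\alpha$.

It consists of $n$ independent pairs. At inverse temperature $\beta$, the pair states $(1,1)$ and $(0,0)$ have relative weights $1$ and $n^{-\beta/2}$. Each mixed state has weight $n^{-\beta(1+\alpha)/(4\alpha)}\le n^{-\beta/2}$.

Let $g$ indicate that at most $n^{3/4}$ visible units are $0$, and let $n$ be large in terms of $\alpha$.

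- If $\beta_t\le1/4$, each visible unit is $0$ with probability at least $n^{-1/8}/4$. Chernoff's bound gives $\Gamma_t(g)\le\pi_t(g)\le\exp(-n^{7/8}/32)$.
- If $\beta_t>1/4$, note that a step of $T_t$ changes $v$ only if some pair is mixed before or after the step. Hence $\Gamma_t(g)\le2n^{1-1/(16\alpha)}$.
- At $\beta=1$ the expected number of visible zeros is at most $2\sqrt n$, so $\pi_N(g)\ge1/2$.

For $\alpha\le1/64$, Lemma 4 gives $\operatorname{Gap}(P)\le8n^{1-1/(16\alpha)}\le n^{-1/(32\alpha)}$. With $N=\lceil\Delta\rceil$ we have $dN\le n^3$, which proves Theorem 3(b). ∎

## 6. Discussion

The one-sided form of the criterion reflects an elementary identity. For a set $A$ and the Gibbs distribution $\pi_\beta$,
$$\frac{\mathrm d}{\mathrm d\beta}\ln\pi_\beta(A)=\pi_\beta(E)-\pi_\beta(E\mid A).$$
A known cause of slow mixing is a metastable set that has much more mass at low than at high temperature [19, 20]. Such a set must gain that mass while its energy lies below the equilibrium value. Theorems 1 and 2 show that, on a fine uniform ladder, a long-lived energy deficit is the only possible obstruction.

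Traps of high energy are harmless, and $\mathcal F_\alpha$ has many of them when $0<\alpha<1$. Take $m=n$, all weights equal to $4$, and all biases equal to $-2(1-\alpha)n$. The Gibbs sampler leaves the all-zero or the all-one state with probability at most $n\exp(-2(1-\alpha)n)$ per step. A disjoint union of $n$ copies has $2^n$ traps. Any partition either has at least $2^n$ parts or puts two traps into one part. In both cases the bounds of [5, 6] are exponentially small in $n$, whereas Theorem 3 gives an inverse polynomial gap.

The scaled-down RBMs cannot be omitted from Theorems 1 and 2. Consider one hidden unit, the energy $E=2mh(2\sum_jv_j-1)$, and $N=\Delta$. The state $h=1$, $v=0$ has energy $-2m$, and all other energies are nonnegative. Both deficits at level $N$ are therefore at most $\bar E_N-\min E\le\Delta2^{m+1}\exp(-2m)$. At level $t$, with $u=2m\beta_t$, this state has probability at most $2^{-m}\exp(u)$ and is left with probability at most $m\exp(-u)$. For large $m$, Lemma 4 gives $\operatorname{Gap}(P)\le4m2^{-m}$.

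Our results concern the reversible variant of PT studied in [3], with $N\ge\Delta$. The deficits are maximized over initial states, so a single observed run does not certify the hypotheses. We have not optimized the polynomial exponents in Theorem 1.

## 7. Conclusion

Along the segment from $0$ to $\theta$, the time PT needs to remove the gradient bias and the time it needs to mix are polynomially equivalent. Passing through the spectral gap, as Fischer and Igel do, therefore loses only polynomial factors. Conversely, rapid mixing of PT can be proved from a one-sided estimate for the energy alone. For ferromagnetic RBMs with relative field $\alpha$, this determines the worst-case relaxation time as $(dN)^{\Theta(1/\alpha)}$ for small $\alpha$.

## Appendix A. The gap of the random-cluster heat-bath chain

We show that on a multigraph with $\nu$ vertices and $M$ edges, the heat-bath chain of $\varphi$ has gap at least $1/(3M^2\nu^4)$. The argument is that of [13], see also [14]. It combines the paths of [12] with the coupling of [21].

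For an edge set $\eta$, let $\partial\eta$ be its set of odd-degree vertices and let $q(\eta)=\prod_{e\in\eta}q_e$. Call $\eta$ *even* if $\partial\eta=\emptyset$, and put $W=\sum_{\eta\text{ even}}q(\eta)$. Let $\xi$ contain each edge $e$ independently with probability $q_e$.

For a vertex set $A$, the number of $\eta\subseteq\omega$ with $\partial\eta=A$ is either zero or $2^{|\omega|-\nu+c(\omega)}$. For $A=\emptyset$ it is always the latter. Since $2q_e/(1-q_e)=p_e/(1-p_e)$, it follows that
$$\sum_{\eta:\,\partial\eta=A}q(\eta)\,\mathbb P(\eta\cup\xi=\omega)\le W\varphi(\omega),\quad\text{with equality for }A=\emptyset.\tag{13}$$
In particular, the edge sets with at most two odd vertices have total weight at most $\nu^2W$.

Given $f$, put
$$\Psi=\sum_e\mathbb E_\varphi\operatorname{Var}(f\mid\omega\setminus e),\qquad F(\eta)=\mathbb E f(\eta\cup\xi).$$
The Dirichlet form of the heat-bath chain is $\Psi/M$. Draw an even set $\eta$ with probability $q(\eta)/W$. By (13), $\omega=\eta\cup\xi$ has law $\varphi$. Given $\eta$, the edges of $\omega$ are independent, so the Efron–Stein inequality applies. Dropping the conditioning on $\eta$ cannot decrease an expected conditional variance. Therefore
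$$\operatorname{Var}_\varphi f\le\Psi+\operatorname{Var}F(\eta).$$

For every even set, fix an order of its edges that goes around edge-disjoint cycles one after another. Join even sets $\eta,\eta'$ by flipping the edges of $\eta\triangle\eta'$ in this order, and give the path weight $q(\eta)q(\eta')/W^2$. Every set on the path has at most two odd vertices.

Consider a step between $\zeta$ and $\zeta\cup e$, where $e\notin\zeta$. A path that uses this step in a given direction is determined by $\zeta'=\eta\triangle\eta'\triangle(\zeta\cup e)$. Indeed, $\zeta'$ determines $\eta\triangle\eta'$, hence the order of the flips, and hence $\eta$. The set $\zeta'$ has at most two odd vertices, and $q(\eta)q(\eta')=q_e\,q(\zeta)q(\zeta')$. So the step carries total weight at most $2\nu^2q_e\,q(\zeta)/W$.

Write $\nabla_ef(\omega)=f(\omega\cup e)-f(\omega\setminus e)$. Then $F(\zeta\cup e)-F(\zeta)=(1-q_e)\,\mathbb E\,\nabla_ef(\zeta\cup\xi)$. Cauchy–Schwarz along the paths, Jensen's inequality and (13) give
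$$\operatorname{Var}F\le M\nu^2\sum_eq_e(1-q_e)^2\sum_{|\partial\zeta|\le2}\frac{q(\zeta)}W\,\mathbb E\big[(\nabla_ef(\zeta\cup\xi))^2\big]\le M\nu^4\sum_eq_e(1-q_e)\,\varphi\big((\nabla_ef)^2\big).$$
The conditional probability that $e$ is open is $q_e$ or $2q_e/(1+q_e)$. In either case, $\operatorname{Var}(f\mid\omega\setminus e)\ge\frac12q_e(1-q_e)(\nabla_ef)^2$. Hence $\operatorname{Var}F\le2M\nu^4\Psi$ and $\operatorname{Var}_\varphi f\le3M\nu^4\Psi$, which proves the claim. ∎
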